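# Concurrent bandits: the minimax regret for every load and every horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical users who share the $K$ arms of a stochastic bandit and observe only their own rewards and collisions. For this problem Avner and Mannor proved a regret bound of order $T^{2/3}$. We show that for all $K\ge2$, $1\le N\le K$ and $T\ge 1$ the minimax regret is, up to universal constants,
$$\min\Big\{NT,\; K+(K-N)\sqrt{T\ln\tfrac{K}{K-N}}\Big\}.$$
A single algorithm attains this rate without knowing $N$, $T$ or any gap, and without identifiers or shared randomness. Decentralization therefore costs only a constant factor and a constant number of lost rounds per user, at every horizon.

## 1 Introduction

We determine the worst-case reward that a network of independent users must lose while learning to share its channels. We first recall the setting and earlier work, and then state our result.

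### 1.1 Cognitive radio networks

Secondary users of a cognitive radio network look for good channels with no controller and no side channel. They do not know how many other users are present. Such networks can be large and crowded, so the dependence of a guarantee on the numbers of users and channels matters as much as its dependence on time.

### 1.2 Multi-armed bandits

Channels of unknown quality are modeled as arms of a stochastic bandit. A controller that picks $N$ of the $K$ arms in each round faces a bandit with multiple plays [1]. Write $L=K-N$. The optimal worst-case rates for such a controller are $\sqrt{NKT}$ when $N\le K/2$ and $L\sqrt{T\ln(K/L)}$ otherwise [4, 15].

### 1.3 Several users on one bandit

Without a controller, users must also find distinct channels and pass on what they learn. Both tasks are hardest in a crowded network. If $N=K$ and $u$ users still lack a channel, a random trial succeeds with probability about $u/K$. This suggests a loss of order $K\log K$ even when there is nothing to learn. Sending each user one message whenever time doubles would cost a further $K\log T$. An optimal algorithm can afford neither.

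### 1.4 Related work

The MEGA algorithm of Avner and Mannor [5] handles an unknown $N$. Its regret bound is $O(T^{2/3})$, with constants that depend on a gap between the means. Musical Chairs [13] achieves constant regret with high probability, given a lower bound on the gap.

Our closest predecessor is SIC-MMAB, by Boursier and Perchet [7], which uses collisions to send bits. Its gap-free guarantee is
$$O\big(L\sqrt{T\log T}+KN\log T+KN^3\log^2T\big).$$
Its authors note that the last term can dominate in large networks, and they call for a study of the joint dependence on $N$ and $T$. DPE1 [14] matches the centralized regret on each fixed instance as $T\to\infty$, after an initialization of $O(K^2N)$ rounds (see [8]).

Square-root bounds are also known without collision indicators [12]. Recently Gan [9] obtained $O(N^{3/2}\sqrt{KT}\log^2(KNT))$ in that model, even against adversarial rewards, for labeled users who know $N$ and $T$.

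We borrow several ideas:

- random seating from [13], and collision signalling and cyclic hopping as used in [7];
- parallel prefix sums [11] and averaging samplers [16];
- a horizon-dependent index in the spirit of MOSS [3];
- dropping a new arm at its first deficit, as in infinite-armed bandits [6];
- making an incumbent arm harder to replace as it ages, as in the streaming algorithms of Assadi and Wang [2].

### 1.5 Contribution

We give an algorithm and a lower bound that match up to a universal constant for every triple $(N,K,T)$. To our knowledge this is the first such result for this problem. Three cases illustrate it.

| Load | Gap-free bound of [7] | Minimax regret |
|---|---|---|
| $N=K/2$ | $K\sqrt{T\log T}+K^4\log^2T$ | $\Theta(K\sqrt T)$ |
| $N=K-1$ | $\sqrt{T\log T}+K^4\log^2T$ | $\Theta(K+\sqrt{T\log K})$ |
| $N=K$ | $K^4\log^2T$ | $\Theta(K)$ |

Section 2 defines the problem. Section 3 gives the algorithm and the upper bound, and Section 4 gives the lower bound. Proofs not given in the text are in the supplementary material.

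## 2 Framework

We use the model of [5] with a fixed population. There are $K\ge2$ channels, numbered $0,\dots,K-1$, and $1\le N\le K$ users who start together. In each round a user transmits on one channel or stays silent. A user alone on channel $a$ receives an independent reward in $[0,1]$ with mean $\mu_a$. Users who share a channel receive zero. Each user observes her reward and whether she collided.

All users run the same program with independent private coins. They know only $K$ and the round number. Let $V^*$ be the sum of the $N$ largest means. The expected regret is
$$R(T)=TV^*-\mathbb E[\text{total reward in rounds }1,\dots,T].$$
Our target is
$$\Psi(N,K,T)=\min\big\{NT,\;K+L\sqrt{T\ln(K/L)}\big\},$$
where the last term is zero if $L=0$.

The letters $C,c$ denote positive universal constants that may change from line to line. Users replace each reward by a coin flip with that mean, so samples are binary.

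For $0\le \ell\le k$ put $f(k,\ell)=\ell\sqrt{\ln(ek/\ell)}$, with $f(k,0)=0$. This function is concave, homogeneous of degree one and nondecreasing in both arguments. It satisfies $\ell\le f(k,\ell)\le\sqrt{k\ell}$.

## 3 Fixed number of users

Our algorithm, CALM (Cells And Local Moves), follows three principles.

1. Users coordinate within *cells*, which are representative samples of the network. The size of a cell is at most polynomial in the elapsed time, so messages stay short.
2. In a crowded network most users *sleep*: they keep transmitting but exchange no messages.
3. In an uncrowded network users *roam*: each tests random free channels against her own.

### 3.1 The CALM algorithm

**Steps and calls.** Three rounds form a *step*. In the first round each user transmits on a *data channel* or is silent. Only this round provides samples.

A user may also *call* one channel, by transmitting on it in the second and third rounds. A non-caller repeats her first action in both rounds, except that she is silent in the third if she collided in the second.

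A caller thus learns from the third round whether someone else called the same channel. A non-caller who was alone in the first round *hears*, in the second, whether her channel was called.

**Seats.** A user either has a *seat* or is unseated. Seats are distinct, and initially nobody has one. By default a seated user uses her seat as her data channel, and an unseated user is silent. A channel that is not a seat is a *hole*.

**Phases and blocks.** Phase $i=1,2,\dots$ uses the parameters
$$b=2^i,\qquad h=b^6,\qquad \tau=h^2,\qquad r=\lceil\sqrt b\,\rceil,\qquad \varepsilon=b^{-14}.$$
Let $d=\lfloor\log_2K\rfloor$ and $Q_j=2^{\max(d-j,0)}$. The *level-$j$ blocks* are the channel intervals $[\lfloor mK/Q_j\rfloor,\lfloor(m+1)K/Q_j\rfloor)$ for $0\le m<Q_j$. These partitions are nested. For $j\le d$ the block sizes lie in $[2^j,2^{j+1}]$.

In phase $i$, "block" means level-$i$ block, and $Q=Q_i$. A block is *asleep* or *awake*, and its users know which. Only a full block can sleep, and initially all blocks are awake. The first user of a sleeping block *wakes* it by calling its other seats in turn.

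**Offices.** Let $G=\min(Q,\varepsilon^{-2})$ and $D=4\varepsilon^{-2}$. There are $Q'=Q/G$ *offices*, numbered from zero. Fix $G$-to-one maps $\pi_1,\dots,\pi_D$ from blocks to offices such that, for all block weights $w\in[0,1]^Q$,
$$\sum_v\Big|\frac1D\sum_{j=1}^D w(\pi_j^{-1}(v))-\frac{w(\text{all blocks})}{Q'}\Big|\le\varepsilon Q. \tag{1}$$
Such maps exist (Section A.1). Users take the lexicographically first family, which depends only on $K$ and $i$.

**Lines.** Time division splits a channel into several *lines* on which calls can be made. Each block has $8b$ lines on its first channel. Office $v$ has $32bG$ lines on channels $vG,\dots,vG+G-1$.

A *record* is a string of $O(\log b)$ bits. A group whose members hold distinct *keys*, that is, line numbers of one block or office, can perform three operations. Each takes $O(b^3)$ steps (Section A.1).

- **Sum.** Each member has an $O(\log b)$-bit integer. She learns the total and the sum over smaller keys, using $O(\log^2b)$ calls. This also provides ranks and broadcast.
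- **Select.** Members hold $O(b)$ scored records each. Each learns which of hers are among the $m$ lowest, using $O(\log^3b)$ calls.
- **Swap.** Two disjoint sets of members hold at most $4b$ records each. The $p$-th records of the two sides are exchanged, for every $p$ present on both sides. This uses $O(\log^2 b)$ calls per member and $O(\log b)$ per record.

Keys are obtained by a fourth operation.

- **Contend.** In each of $r$ tries, each holder of a line calls it, and each other contender calls a uniform line from a given set. A contender who is alone becomes the holder.

Every operation is allotted its worst-case duration. All users therefore follow one schedule, and different operations never overlap.

**Algorithm 1 (phase $i$ of CALM).**

*Stage 1: seating.* For $r$ steps, each unseated user picks a uniform data channel. She takes it as her seat if she does not collide.

*Stage 2: roll call.* If $i\le d$, the first user of each sleeping half of a block calls the block's first channel. If two users meet there, the block is asleep. A caller who is alone wakes her half.

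The users of every other block count themselves by Sum, with their positions as keys. The block goes to sleep if it is full. If $Q=1$ and the block sleeps, then $N=K$, and everybody keeps her seat forever.

The first two users of a block are its *agent* and its *deputy*. The agent of an awake block learns its holes by listening to one line per position.

*Stage 3: forming cells.*

(a) The deputies Contend for the first lines of the $Q$ blocks, with the agents as holders. A winner becomes the *proxy* of that block, which is necessarily empty.

(b) The unseated users Contend for the last $4b$ lines of all blocks. A winner becomes a *guest* of that block.

(c) The agent or proxy of block $X$ draws $j$ uniformly from $\{1,\dots,D\}$. She Contends for the first $4G$ lines of office $\pi_j(X)$. The blocks of the winners form that office's *cell*.

Within a cell, a channel is named by $j$, the index of its block in $\pi_j^{-1}(v)$, and its position. This takes $O(\log b)$ bits. A user's key is the line won for her block together with her position or guest line. A proxy uses position zero.

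Agents and proxies pass the office, line and cell parameters to their guests by Sum on the block's lines. At separate times, agents do the same for the seated users of their block whenever it is awake.

(d) Agents, proxies and guests compute the cell's numbers $k$ of channels and $n$ of seated users. The cell is *active* if $n\ge2k/3>0$. Block sizes differ by at most a factor of two, so an active cell has at least as many agents as proxies.

In an active cell, one Swap gives each proxy's block to a different agent, and the proxies retire. Each agent now *carries* the at most $4b$ holes of her blocks. A second Swap seats guests in holes until either runs out.

Let $\ell$ be the number of holes left. An active cell with $\ell\ge1$ is *working*. For it, write $f=f(k,\ell)$ and $\Lambda=f/\ell$.

*Stage 4: screening.* In every sleeping block the users rotate. For each $j=0,\dots,i$ and each shift $0\le s<2^{j+1}$, every user samples for $\tau/4^j$ steps the channel $s$ places after her seat, cyclically within her level-$j$ block.

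In a working cell, let $g=2^j$ be the largest power of two not exceeding
$$\max\big\{1,\ \min\{b,\sqrt{k/(hf)}\}\big\}.$$
The agent of each sleeping block calls the first seat of each of its level-$j$ blocks, at a time that encodes $j$. The user there has $\tau/g^2$ samples of every channel of that level-$j$ block. She rounds the smallest empirical mean down to a multiple of $1/h$. She reports it by one call on the agent's seat, at a time that encodes her position and the value.

The agents Select the $\ell$ sleeping blocks with the lowest minimum reports and wake them. If there are fewer than $\ell$, they wake all.

*Stage 5: index play.* The *core* of a working cell consists of the channels of its awake blocks. It contains all $\ell$ holes and at least $\ell$ users. These users and the carriers of holes take part in this stage.

Each core channel has a record with its name and sample statistics, held by its user or its carrier. Any chosen $\ell$ core channels can be made the holes as follows. A user who must leave her seat, and who carries a hole to be filled, exchanges the two herself. The remaining leavers and carriers are disjoint, and they Swap.

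First obtain $h$ fresh samples of every core channel, using two seatings. Then play $b^4$ batches of $P=b^8$ steps. Before each batch, Select and vacate the $\ell$ channels with the lowest index
$$I_a=\hat\mu_{a,n}+\beta(n),\qquad \beta(n)=\frac{\Lambda}{h}\Big(\frac\tau n\Big)^{2/3}.$$
Here $n$ is the largest power of two not exceeding the number of samples of $a$ in this stage, and $\hat\mu_{a,n}$ is the mean of the first $n$. Indices are rounded up to multiples of $1/h$ for comparison.

Finally, one member broadcasts a uniformly random batch number. Everyone returns to the seat she had in that batch.

*Stage 6: survey.* A *survey* lasts $\tau$ steps. In each step, with probability $1/100$, the surveyor probes a uniform data channel. A probe is a *hit* if it collides or lands on her own seat.

She stops when her numbers of probes $m$ and hits $H$ satisfy $H\ge\sqrt b$ or $Hm\ge\tau$, and sets $\hat x=H/m$. If time runs out, she sets $\hat x=1$.

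First the agents of sleeping blocks survey, and each wakes her block if $\hat x\le0.85$. Then all users seated in awake blocks survey. Such a user becomes a *roamer* for this phase if $\hat x\le0.85$ and $B:=\lfloor\sqrt{\tau\hat x}\rfloor\ge96$.

*Stage 7: roaming.* This stage has 50 windows of $\tau$ *frames*. A roamer may be testing one channel, her *challenger*. Let $\kappa\le1/32$ be a small universal constant. A frame has six steps, in which anyone not mentioned stays on her seat.

1. With probability $\kappa/B$, a roamer without a challenger draws a uniform channel. It becomes her challenger unless it is her seat. All testers transmit on their challengers, and new challengers that collide are dropped.
2. Each tester transmits on her challenger with probability $1/2$.
3. Each tester samples her seat, obtaining $X'$.
4. Each tester samples her challenger, obtaining $X$.
5. A tester whose challenger has just won gives up her seat and transmits on the challenger. It becomes her seat if there is no collision. Otherwise she is unseated and stops roaming. In both cases her test ends.
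6. Users who just gave up a seat transmit on it. Testers transmit on their challengers.

A collision on the challenger in step 2, 4 or 6 ends the test, as does the end of the window.

A test consists of *legs* $j=0,\dots,J$. Put $\delta=48/B$. Leg $j$ is a $\pm1$ walk from zero, with one move per frame. It moves up with probability
$$\tfrac12+\tfrac18\big(X-X'-(1+2^{-j})\delta\big).$$
Leg 0 is passed at $B$ and failed at $-1$. Leg $j\ge1$ is passed at $4^jB$ and failed at $-4^jB$. The challenger is dropped at its first failure, and it *wins* if it passes every leg.

The number $J$ is fixed when the test starts. It is the largest $j\ge1$ with $16^jB^2\le\kappa\cdot\mathrm{age}$, or $0$ if there is none. The *age* is the number of frames for which the user has held her seat in this window.

This completes the phase, which lasts between $\tau$ and $C\tau$ rounds.

### 3.2 Analysis of the CALM algorithm

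The regret has three sources: calls, a poor set of seats, and time spent away from those seats. Let $V$ be the sum of the means of the current seats. The *data value* $Y$ of a step is the sum of the means of the channels with exactly one user in its first round.

**Lemma 1.** *The regret of a step is at most $3(V^*-Y)$ plus four times the number of calls.*

*Proof.* A channel counted in $Y$ also earns its mean in the other two rounds, unless its user calls or it is called. Each call therefore affects at most two such channels in each of two rounds. ∎

Let $U_i$ be the number of unseated users and $A_i$ the number of awake blocks at the end of phase $i$. We set $U_0=N$ and $A_0=Q_0$.

**Lemma 2.** *In phase $i$ each user makes at most $Ch$ calls. The total number of calls is at most*
$$C\Big(\frac K{\sqrt b}+h(A_{i-1}+A_i)+\sqrt b\,U_{i-1}+\sum_{\text{working cells}}\frac kg\Big).$$

The next lemma says that splitting a crowded network into cells loses almost nothing. For an active cell $v$, let $V_v$ be the sum of the means of its seats after Stage 3. Let $V_v^*$ be the best value of the same number of seats within the cell. Let $\mathcal G$ be the event that at most $N/100$ users are unseated after Stage 1.

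**Lemma 3.** *From any state at the start of the phase, $\mathbb P(\mathcal G^c)\le Ce^{-c\sqrt b}$. If $N>3K/4$, then after Stage 3 the expected number of unseated users and $\mathbb E[V^*-\sum_{v\text{ active}}V_v^*]$ are both at most $C\varepsilon K$.*

If the users stop for good in Stage 2, all losses are read as zero.

**Lemma 4.** *Condition on the state after Stage 3, and let $v$ be a working cell. During Stages 4 and 5, the expected total shortfall of its data value below $V_v$ is at most $Chf$. The value $V_v'$ of its final seats satisfies*
$$\mathbb EV_v'\ge V_v-Cf/h,\qquad \mathbb EV_v'\ge V_v^*-Cgf/h .$$

For the last two stages put $x=N/K$, $\bar B=\sqrt{\tau x}$ and $H_*=\min(\sqrt b,\bar B)$. Let $C_0$ be a large universal constant.

**Lemma 5.** *Suppose that $\bar B\ge C_0$ and that $\mathcal G$ holds. A surveyor obtains $|\hat x-x|\le x/20$ with probability at least $1-Ce^{-cH_*}$. Her expected number of probes is at most $CH_*/x$.*

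Call a roamer *bad* if $B\notin[\bar B/2,2\bar B]$.

**Lemma 6.** *Suppose that $\bar B\ge C_0$, and condition on the start of a window. Let $\rho=V^*-V$, let $M$ be the number of users who are not roaming, and let*
$$\mathcal E=N/\bar B+\bar B^2\cdot\#\{\text{bad roamers}\}.$$

1. *The window has expected regret at most $C\tau(\rho+\mathcal E)$. It increases $V^*-V$, and the number of unseated users, by at most $C\mathcal E$ in expectation.*
2. *At its end, $\mathbb E[V^*-V]\le\frac89\rho+C(\mathcal E+M)$.*

Together these lemmas give the upper bound.

**Theorem 1.** *If all users run CALM, then for all $K\ge2$, $1\le N\le K$, $T\ge1$ and all reward distributions on $[0,1]$,*
$$R(T)\le C\,\Psi(N,K,T).$$

*Proof.* The bound $NT$ is trivial. Suppose round $T$ lies in phase $I$. Then $\tau_I\le2^{12}T$, and it suffices to bound the regret of phases $1,\dots,I$. Let $\rho_i=\mathbb E[V^*-V]$ at the end of phase $i$, so $\rho_0\le N$.

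**Case 1: $N\le0.9K$.** We show by induction that $\rho_i\le CN/\bar B$ and that phase $i$ has regret at most $CN\tau/\bar B=C\sqrt{NK\tau}$. Both claims are trivial if $\bar B<C_0$, so assume $\bar B\ge C_0$.

The calls and Stage 1 cost $O(Nh)$. Active cells contain at most $1.5N$ channels in total, and $f\le k$. By Lemma 4, Stages 4 and 5 therefore cost $O(Nh)$ and lower $\mathbb EV$ by $O(N/h)$. By Lemmas 3 and 5, the surveys cost $O(N\tau/\bar B)$.

A given user is bad with probability at most $Ce^{-cH_*}\le C\bar B^{-3}$, because $\bar B\le b^6$. Hence $\mathbb E\mathcal E\le CN/\bar B$. Since $\bar B\le h$, Lemmas 1 and 6 bound the regret of the phase by
$$C\tau(\rho_{i-1}+N/\bar B).$$
The quantity $\bar B$ grows by a factor of $2^6$ per phase, so it remains to bound $\rho_i$.

Suppose $N>3K/4$. We have $gf\le f+\sqrt{kf/h}\le2k$. Lemmas 3, 4 and 6(1) then give $\rho_i\le C(\varepsilon K+K/h+N/\bar B)\le CN/\bar B$.

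Suppose $N\le3K/4$. Each try in Stage 1 succeeds with probability at least $1/4$. By Lemmas 3 and 5, a seated user fails to become a roamer with probability at most $C\bar B^{-3}$. With Lemma 6(1), this gives $\mathbb EM\le CN/\bar B$ in each window. Since $(8/9)^{50}<2^{-7}$,
$$\rho_i\le2^{-7}\rho_{i-1}+CN/\bar B,$$
which closes the induction.

Summing over phases gives $R(T)\le C\sqrt{NKT}$. This is at most $CL\sqrt{T\ln(K/L)}$, because $L\ge K/10$ and $\ln(K/L)\ge N/K$.

**Case 2: $N>0.9K$.** Put
$$\psi_i=hf(K,L),\qquad Z_i=K/\sqrt b+\sqrt{K\psi_i}+\psi_i .$$
Here $\bar B\ge h/2$, so only boundedly many phases have $\bar B<C_0$. For those phases the estimates below hold by enlarging $C$.

By Lemmas 3 and 5, a survey returns $\hat x\le0.85$ with probability at most $Ce^{-c\sqrt b}\le C\varepsilon$. So there are at most $C\varepsilon K$ roamers in expectation. Each lowers the data value by at most 2 per step and lowers $V$ by at most 1. Only roamers can lose their seats, so Lemma 3 gives $\mathbb EU_i\le C\varepsilon K$.

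An awake block had a hole at the roll call, or was woken in Stage 4, or was woken in Stage 6. Each of the first two causes accounts for at most $L+U_{i-1}$ blocks. Hence $\mathbb EA_i\le2L+C\varepsilon K$.

Let $F$ be the sum of $f$ over the working cells. By concavity and monotonicity,
$$F\le f(K,L+U_{i-1})\le f(K,L)+\sqrt{KU_{i-1}}.$$
It follows that $h\,\mathbb EF\le\psi_i+CK/b$. The choice of $g$ gives
$$k/g+ghf\le C\big(k/b+\sqrt{khf}+hf\big).$$
The Cauchy–Schwarz and Jensen inequalities then yield
$$\mathbb E\sum_{\text{working cells}}(k/g+ghf)\le CZ_i .$$

Lemmas 3 and 4 now give $\rho_i\le CZ_i/\tau$. By Lemmas 2–5, the calls, Stage 1, the shortfall in the cells and the surveys each cost $O(Z_i)$. Roaming costs $O(\varepsilon K\tau)=O(Z_i)$.

Phase $i$ therefore has regret at most $C(\tau\rho_{i-1}+Z_i)\le C(Z_{i-1}+Z_i)$, with $Z_0=K$. The three parts of $Z_i$ are geometric sequences, so
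$$R(T)\le C\big(K+\sqrt{K\psi_I}+\psi_I\big)\le C\big(K+L\sqrt{T\ln(K/L)}\big).\qquad∎$$

Compared with the main theorem of [5], the exponent of $T$ drops from $2/3$ to $1/2$ and the gap disappears. Compared with [7], no polynomial overhead remains. For $N=K/2$, the regret per user and round is $O(1/\sqrt T)$ from the start, whatever the size of the network.

Silence is allowed in [5] but not in some later work. It is not essential.

**Corollary 1.** *A variant of CALM has regret $O(\Psi)$ and $O(\Psi)$ expected user-rounds lost to collisions or silence. Regret $O(\Psi)$ is also attainable when silence is forbidden.*

*Proof.* Run CALM on the rewards $(1+X)/2$. Twice the regret of this instance equals the original regret plus the expected number of lost user-rounds. This proves the first claim.

To remove silence, play each round twice. Silent users transmit on channel 0 in the first copy and on channel 1 in the second. Users on channel 0 keep the feedback of the second copy, and all others keep that of the first. The extra loss is at most 2 for each simulated round with a silent user. ∎

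## 4 Lower bound

The two terms of $\Psi$ have different causes. The first comes from symmetry between the users.

**Proposition 1.** *If $N>K/2$ and all rewards equal 1, every policy has regret at least $K/16$ in the first round.*

The second comes from learning. These rates are known for centralized semi-bandits (see [15]). We include a proof for independent Bernoulli channels that is valid at every horizon.

**Proposition 2.** *For every policy, even a centralized one, some Bernoulli instance has regret at least*

- *$c\min\{NT,\sqrt{NKT}\}$ if $N\le K/2$;*
- *$c\min\{LT,L\sqrt{T\ln(K/L)}\}$ if $K/2<N<K$.*

**Theorem 2.** *For all $K\ge2$, $1\le N\le K$ and $T\ge1$, the minimax regret lies between $c\Psi(N,K,T)$ and $C\Psi(N,K,T)$. The lower bound holds even if the users know $N$ and $T$ and share random bits.*

*Proof.* The upper bound is Theorem 1.

If $N\le K/2$, then $L\ln(K/L)\le N$ gives $\Psi\le\min\{NT,K+\sqrt{NKT}\}\le2\min\{NT,\sqrt{NKT}\}$. Apply Proposition 2.

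If $N>K/2$, combine the two propositions. When $T\le\ln(K/L)$ we have $L\sqrt{T\ln(K/L)}\le K$, so Proposition 1 alone suffices. It also suffices when $L=0$. ∎

## 5 Conclusion

We have determined the minimax regret of the concurrent bandit problem up to a universal constant. It is at most a constant multiple of the centralized minimax regret plus $O(N)$.

The result concerns the worst case, and it does not replace the logarithmic bounds of [7, 14] on a fixed instance. Like those algorithms, CALM uses a common start and deliberate collisions. Its constants are large, and we have not addressed computing the maps in (1) efficiently. It would be useful to find a practical algorithm with the same guarantee, and to extend the characterization to users who arrive and leave.

## A Supplementary material: proofs

### A.1 The building blocks, and proof of Lemma 2

**The maps in (1).** Choose independent uniform $G$-to-one maps. For a set $S$ of blocks and a set $W$ of offices, $|S\cap\pi_j^{-1}(W)|$ is hypergeometric with mean $|S||W|/Q'$. By [10], its centered moment generating function at $\lambda$ is at most $e^{\lambda^2Q/8}$.

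The average over $j$ thus exceeds its mean by $\varepsilon Q/2$ with probability at most $e^{-D\varepsilon^2Q/2}=e^{-2Q}$. There are at most $4^Q$ pairs $(S,W)$, so some family has no such excess. This gives (1) for indicator weights, and convexity gives it for all weights.

**Group operations.** To pass a bit on a line, the receiver calls it, and the sender calls it exactly when the bit is 1. An absent sender is read as all zeros.

For Sum, use a binary tree on the keys, of depth $O(\log b)$. Each nonempty subtree is represented by its smallest key. Levels are handled one at a time, and the $m$-th node of a level uses line $m$. On the way up, the representatives of siblings exchange a presence bit and their subtotals. On the way down, they pass the total and the prefix sum.

Select is a binary search on the score, with one Sum per query. A prefix sum breaks ties.

For Swap, number the records on each side by Sum. Records numbered $p$ are exchanged on line $\lfloor p/4b\rfloor$ during period $p\bmod4b$. A member holds at most $4b$ consecutive numbers, so she never needs two lines at once.

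Time division slows these operations by a factor of $O(b)$ and adds no calls. The stated bounds follow.

**Proof of Lemma 2.** We count the calls by type.

- The routine duties of an agent or deputy are contention and $O(1)$ group operations, which take $O(\sqrt b)$ calls. If $i\le d$, there are at most $2Q\le2K/b$ such users. If $i>d$, there is one block, and nothing happens unless it was awake.
- The rest of the roll call costs $O(b\log^2b)$ for each block counted in $A_{i-1}$.
- An unseated user makes $O(\sqrt b)$ calls in Stage 3.
- The reports cost $O(k/g)$ in a working cell.
- Every other call is charged to a block that is awake after the roll call or is woken later. Such a block is counted in $A_i$. It contributes at most $2b$ users and holes, and one carrier, to Stage 5. Its cost is $O(b\cdot b^4\log^3b)=O(h)$.

The same count shows that no single user makes more than $O(h)$ calls. ∎

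### A.2 Proof of Lemma 3

While more than $N/100$ users are unseated, there are at least $K/100$ holes. Each unseated user then succeeds with probability at least $\frac1{100}(1-1/K)^{K-1}\ge\frac1{100e}$. If $U$ is the current number of unseated users, $\mathbb E[U\mathbf 1\{U>N/100\}]$ therefore shrinks by a constant factor at each step. Markov's inequality gives the first claim.

Now let $N>3K/4$. We may assume that $b\ge100$ and that $\mathcal G$ holds, so at least $0.74K$ users are seated.

**Proxies and guests.** If $Q=1$, there is no empty block. Otherwise $Q\le K/100$, and blocks have size at most $K/Q+1$. So at least $0.7Q$ blocks have deputies, and at most $0.3Q$ are empty.

In every try, between $0.4Q$ and $Q$ deputies are still contending. A given empty block thus gains a proxy with probability at least $0.4/e$ per try. The expected number of blocks left with neither agent nor proxy is at most $Qe^{-cr}$.

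There are $4bQ\ge2K$ guest lines. An unseated user therefore fails to become a guest with probability at most $2^{-r}$.

**Balance.** Condition on (a) and (b), and imagine that every block draws an office. For weights $w\in[0,1]^Q$, the weight $w_v$ received by office $v$ is a sum of independent variables in $[0,1]$. Its mean, and hence its variance, is at most $G$. If $Q'>1$, then (1) gives
$$\mathbb E\sum_v\big|w_v-w(\text{all blocks})/Q'\big|\le\varepsilon Q+Q'\sqrt G=2\varepsilon Q.$$
If $Q'=1$, the left side is zero.

Taking $w\equiv1$ shows that offices with more than $2G$ blocks receive at most $4\varepsilon Q$ blocks in expectation. In the other offices, contention fails with probability at most $2^{-r}$. Altogether, the expected number of blocks outside all cells is at most $C\varepsilon Q$.

Consider four counts: channels $k$, seated users $n$, guests $u$, and channels $a(y)$ with mean above $y$. Each is at most $4K/Q$ in a block. Let $z$ be any one of them, with value $z_v$ in cell $v$ and network total $z_{\rm tot}\le K$. We have shown that
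$$\mathbb E\sum_v|z_v-z_{\rm tot}/Q'|\le C\varepsilon K. \tag{2}$$

An inactive cell has $|n_v-n_{\rm tot}/Q'|+|k_v-K/Q'|\ge0.07K/Q'$. So the expected number of inactive cells is at most $C\varepsilon Q'$. Hence (2) remains true if we set $z_v=0$ for inactive cells.

**Conclusion.** After Stage 3, the active cells seat $\sum_v\min(k_v,n_v+u_v)$ users. Also,
$$\sum_{v\text{ active}}V_v^*=\int_0^1\sum_v\min\{n_v+u_v,\,a_v(y)\}\,dy,\qquad V^*=\int_0^1\min\{N,a_{\rm tot}(y)\}\,dy.$$
The minimum is 1-Lipschitz in each argument, and $\mathbb E[N-n_{\rm tot}-u_{\rm tot}]\le K2^{-r}$. Both claims now follow from (2). ∎

### A.3 Proof of Lemma 4

For a mean $\hat\mu$ of $n$ samples and $y\ge0$, integrating Hoeffding's inequality gives
$$\mathbb E\big(\pm(\hat\mu-\mu)-y\big)_+\le e^{-2ny^2}/\sqrt n. \tag{3}$$
Note that $\Lambda\ge1$ and $e^{-\Lambda^2}\le\ell/k$.

**Screening.** Rotation leaves the data value unchanged. Let $E$ be the sum of the $\ell$ largest absolute errors among the rounded estimates. Apply (3) with $n=\tau/g^2$ and $y=g\Lambda/h$:
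$$\mathbb EE\le \ell/h+\ell g\Lambda/h+2ke^{-2\Lambda^2}g/h\le Cgf/h.$$

Let $S$ be the $\ell$ worst channels of the cell, and suppose $m\ge1$ of them remain asleep. Then $\ell$ blocks were woken. Each contains a channel whose estimate is no larger than any estimate in a block left asleep. At most $\ell-m$ of these $\ell$ channels belong to $S$.

Replace the sleeping members of $S$ by $m$ of the others. This gives $\ell$ core channels whose total mean exceeds that of $S$ by at most $2E$.

Let $V^\circ$ be the best value of the cell when all holes lie in the core. Then $V^\circ\ge V_v^*-2E$. Also $V^\circ\ge V_v$, because the current holes lie in the core.

**Index play.** Condition on the screening, and draw each channel's sequence of fresh samples in advance. Call the $\ell$ worst core channels *inferior*.

In a batch, pair each occupied inferior channel $a$ with a distinct vacant non-inferior channel $a'$. Since $I_a\ge I_{a'}-1/h$,
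$$\mu_{a'}-\mu_a\le(\mu_{a'}-I_{a'})_++(I_a-\mu_a)_++1/h. \tag{4}$$
The left sides sum to the shortfall below $V^\circ$.

The index uses only sample sizes $n=\tau2^{-j}$ with $j\ge0$. For these, $n\beta(n)^2=\Lambda^22^{j/3}$. By (3), the first terms of (4) have expected sum per step at most
$$k\sum_{j\ge0}e^{-2\Lambda^22^{j/3}}\frac{2^{j/2}}h\le\frac{ke^{-\Lambda^2}}h\sum_{j\ge0}e^{-2^{j/3}}2^{j/2}\le\frac{C\ell}h .$$

For the second terms, note that $\beta(n)\ge1/\sqrt n$ for $n\le\tau$. The index computed from $m$ samples therefore satisfies $\mathbb E(I_a-\mu_a)_+\le4\beta(m)$. A channel that is played for the $(s+1)$-th time has $h+sP$ samples. So each inferior channel contributes in total at most
$$4P\sum_{s<b^4}\beta(h+sP)\le4\Big(P\beta(h)+\int_0^\tau\beta(n)\,dn\Big)=16\Lambda h.$$

The $\tau$ batch steps thus have expected total shortfall at most $Chf$ below $V^\circ$. Each batch is followed by $O(b^3)=O(P)$ steps in the same seating, which changes only the constant. The initial sampling lasts $O(h)$ steps, with value at least $V_v-\ell$. This proves the first claim.

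The final seating is that of a uniform batch, so its expected value is at least $V^\circ-Cf/h$. The two lower bounds on $V^\circ$ finish the proof. ∎

### A.4 Proof of Lemma 5

Between $0.99N$ and $N$ users are seated. In each step, each other seated user is on her seat with probability at least $0.99$, and otherwise probes uniformly. Given the past, a probe is therefore a hit with probability in $[0.98x,1.01x]$.

Let $H_m$ be the number of hits in $m$ probes. Extend the sequence after the survey ends by independent trials of probability $x$. Let $m_0=\lceil H_*/(4x)\rceil$. The maximal form of the Chernoff bound shows that, with probability at least $1-2e^{-cH_*}$,
$$|H_m-mx|\le mx/20\qquad\text{for all }m\ge m_0.$$

On this event, and for large $C_0$, neither stopping condition holds at $m_0$. One of them holds at $m_1=\lceil2H_*/x\rceil\le\tau/200$. There is time for $m_1$ probes except with probability $e^{-c\tau}$. This proves the first claim.

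The surveyor has always stopped once $m\ge H_*/x$ and $H_m\ge H_*$. This takes $O(H_*/x)$ probes in expectation. ∎

### A.5 Proof of Lemma 6

**True and false tests.** Step 1 keeps challengers distinct, and step 5 keeps seats distinct. A test is *true* if its challenger is a hole when it starts. A true test meets no collision in steps 2–6, and if it wins, the user moves successfully.

Otherwise the test is *false*: its challenger is another user's seat. By step 6, it ends no later than the frame in which that user gives up the seat. By step 2, it survives each frame with probability at most $3/4$.

Call a win in a false test an *accident*. A win takes at least $B$ frames, and a user starts at most $\tau x=\bar B^2$ false tests in expectation. She therefore has at most $\bar B^2(3/4)^B$ accidents in expectation. The expected total number of accidents is at most $C\mathcal E$. Only accidents unseat users.

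**Random walk facts.** Consider a true test, ignoring the end of the window. Let $\Delta$ be the challenger's mean minus the seat's mean. Leg $j$ has drift
$$\theta_j=\big(\Delta-(1+2^{-j})\delta\big)/4\in[-\tfrac12,\tfrac14].$$
We use the classical gambler's ruin formulas.

Leg 0 is passed with probability $p=1/(1+\sigma+\dots+\sigma^B)$, where $\sigma=(1-\theta_0)/(1+\theta_0)$. Hence
$$\theta_0\le p\le2\theta_0+1/B\quad(\theta_0\ge0),\qquad p\le e^{-B|\theta_0|}/B\quad(\theta_0\le0).$$
The last bound follows from the AM–GM inequality. The mean length of leg 0 is $((B+1)p-1)/\theta_0$, or $B$ at zero drift. It is at most $4B$.

For $j\ge1$ put $a_j=4^jB$. Leg $j$ ends against its drift with probability at most $e^{-2a_j|\theta_j|}$. Its length is independent of its outcome and has mean at most $\min(a_j^2,a_j/|\theta_j|)$.

We derive four consequences. Their constants do not depend on $\kappa$.

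**(a) Unhelpful wins are rare.** Put $\varphi=(\delta-\Delta)\mathbf 1\{\Delta<\delta/2\}$. If $\Delta<\delta/2$, legs $0$ and $J$ give $\mathbb P(\text{win})\le B^{-1}e^{-4^JB(\delta-\Delta)/4}$. Since $B\delta=48$, maximizing over $\Delta$ gives
$$\varphi\,\mathbb P(\text{win})\le\frac\delta{2B}e^{-6\cdot4^J}.$$

**(b) Tests are cheap.** If $\Delta<0$, then $|\Delta|\,\mathbb E[\text{length}]\le C$.

Indeed, $|\Delta|\le4|\theta_j|$. By Wald's identity, leg 0 contributes at most 4, and leg $j\ge1$ contributes at most $4a_j$ if it is reached. It is reached with probability at most $1/B$ for $j=1$, and at most $e^{-6\cdot4^j}/B$ for $j\ge2$.

**(c) Tests are short.** We claim that
$$\mathbb E[\text{length}]\le CB+2\kappa\cdot\mathrm{age}\cdot\mathbb P(\text{win}),\qquad \mathbb E[\text{length}]\le C\tau/B.$$

First we show that the test is lost in leg $j\ge1$ with probability at most $Ce^{-2^j}/B$.

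- If $\Delta>4\delta$, then $p\le C\Delta$ and $\theta_j\ge\Delta/8$. The probability is at most $C\Delta e^{-4^jB\Delta/4}$, which suffices.
- If $\Delta\le4\delta$, then $p\le C/B$, which settles $j=1$. For $j\ge2$, the test must pass leg $j-1$ and fail leg $j$. Since $\theta_j-\theta_{j-1}=\delta2^{-j-2}$, one of these outcomes goes against a drift of size at least $\delta2^{-j-3}$. That outcome has probability at most $e^{-3\cdot2^j}$.

Given a loss in leg $j$, legs $1,\dots,j$ have mean total length at most $2\cdot16^jB^2$. Summing over $j$ gives $O(B)$. Given a win, legs $1,\dots,J$ have mean total length at most $2\kappa\cdot\mathrm{age}$. Adding leg 0 proves the first inequality.

For the second, leg 0 contributes at most $4B\le4\tau/B$. If $\Delta\le4\delta$, the later legs contribute at most $2\kappa\tau p\le C\tau/B$. If $\Delta>4\delta$, they contribute at most $C\Delta\sum_{j=1}^J8a_j/\Delta\le C\tau/B$.

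**(d) Better channels win often enough.** The test wins within $\tau/2$ frames with probability at least $(\Delta-C\delta)/16$.

We may assume $\Delta>4\delta$. By Markov's inequality, leg 0 is passed within $\tau/4$ frames with probability at least $\Delta/8-16B/\tau\ge\Delta/8-16/B$. The other legs are all passed within $\tau/4$ further frames with probability at least $1-8\kappa-\sum_{j\ge1}e^{-48\cdot4^j}\ge1/2$.

**Net gain.** Fix a roamer and an initial part of the window. Over her true wins in this part, let $S$ be their expected number, and put $\Gamma_u=\mathbb E\sum\Delta_+$ and $\Phi=\mathbb E\sum\varphi$. Let $\alpha$ be her expected number of accidents.

While she holds one seat, at most $2\cdot16^{J+1}B^2/\kappa$ frames have an age that yields a given value of $J$. In each frame she starts a test with probability at most $\kappa/B$. By (a),
$$\Phi\le(1+S+\alpha)\,\delta\sum_{J\ge0}16^{J+1}e^{-6\cdot4^J}\le\frac\delta8(1+S+\alpha).$$
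Every true win has $\Delta_++\varphi\ge\delta/2$, so $S\delta/2\le\Gamma_u+\Phi$. Combining the two inequalities gives $\Phi\le\Gamma_u/3+\delta(1+\alpha)/6$.

Since $\Delta\ge\Delta_+-\varphi$, the mean of her seat rises by at least $\frac23\Gamma_u-\delta-2\alpha$ in expectation. Summing over roamers, with $\Gamma=\sum_u\Gamma_u$, we obtain
$$\mathbb E[\text{increase of }V]\ge\tfrac23\Gamma-C\mathcal E. \tag{5}$$

**Proof of part 1.** By (5), $\mathbb E[V^*-V]\le\rho+C\mathcal E$ at every frame boundary.

Within a frame, the data value falls below the initial value of $V$ only because of tests. By (b), a true test costs $O(1)$ in expectation. A dropped new challenger or a false test also costs $O(1)$ in expectation, including the harm to other users. A roamer draws at most $\tau/B$ channels in expectation, so these losses total at most $C\tau\mathcal E$. Lemma 1 and the bound on accidents complete part 1.

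**Proof of part 2.** Let $n$ users be seated at the start of the window. Pair each user seated outside the $n$ best channels with a distinct hole among those channels. Let $w_p\in[0,1]$ be the difference of means in pair $p$. Then $\rho':=\sum_pw_p\ge\rho-M$.

Put a token on each paired hole. When a true test wins on a token's channel, move the token to the winner's old seat. A pair is *spoiled* once its user has an accident, or an accident seats someone on its token. An accident spoils at most two pairs. Unspoiled tokens lie on distinct holes.

A pair is *ready* at the start of a frame if all of the following hold:

- it is unspoiled;
- its user is a roamer who is not bad and is not testing;
- nobody is testing its token.

At each frame, spoiling, bad roamers and non-roamers exclude at most $C(\mathcal E+M)$ pairs in expectation. This includes tokens tested by bad roamers. Two other causes remain.

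First, the pair's user may be testing. The ages at the starts of her winning tests add up to at most $\tau$, counting a last test cut off by the end of the window. By (c), she tests for at most $C\kappa\tau$ frames in expectation.

Second, the token may be tested by a roamer who is not bad. When a token moves, step 6 clears any test on its new channel. New tests start on it with probability at most $2\kappa x/\bar B$ per frame, and by (c) each has mean length at most $C\tau/\bar B$. They occupy at most $C\kappa\tau\cdot\tau x/\bar B^2=C\kappa\tau$ frames in expectation.

At frame $t$, let $y_p$ be the mean of token $p$'s channel, and let $z_p$ be the mean of its user's seat. Take $\eta=C/\bar B$ large enough to cover the term $C\delta$ in (d), and set
$$W_t=\sum_{p\text{ ready}}(y_p-z_p-\eta).$$
Let $\bar W$ be the average of $\mathbb EW_t$ over $t\le\tau/2$, and let $\Gamma$ now refer to the whole window. A true win lowers at most one $y_p$ and raises at most one $z_p$, each by at most $\Delta_+$. Fix $\kappa$ small enough that the last two causes of unreadiness remove at most half of the weight. Then
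$$\bar W\ge\rho'/2-2\Gamma-C(\mathcal E+M). \tag{6}$$

For ready pairs $p$ and $p'$, the user of $p'$ starts a true test on token $p$ with probability at least $\kappa/(4\bar BK)$. This holds because the chance that someone else draws the same channel is at most $1/2$. By (d), such a test adds at least $(y_p-z_{p'}-\eta)_+^2/16$ to $\Gamma$ in expectation.

Jensen's inequality over ordered pairs gives
$$\sum_{p,p'\text{ ready}}(y_p-z_{p'}-\eta)_+^2\ge(W_t)_+^2 .$$
Sum over $t\le\tau/2$ and apply Jensen's inequality again:
$$\Gamma\ge\frac{c\tau}{\bar BK}\bar W_+^2=\frac{c\bar B}N\bar W_+^2\ge\bar W-\frac{CN}{\bar B}.$$
With (6), this gives $\Gamma\ge\rho'/6-C(\mathcal E+M)$. By (5), $V$ rises by at least $\rho/9-C(\mathcal E+M)$ in expectation. ∎

### A.6 Proof of Proposition 1

Given any shared random bits, the first actions are independent and identically distributed. Let $p_a$ be the probability of choosing channel $a$, so $\sum_ap_a\le1$. By concavity, the expected reward is
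$$N\sum_ap_a(1-p_a)^{N-1}\le N\sum_a\frac{p_a}{1+(N-1)p_a}\le\frac{NK}{K+N-1}.$$
Since $N>K/2$ implies $N\ge2$, the regret is at least
$$\frac{N(N-1)}{K+N-1}\ge\frac{N^2}{4K}\ge\frac K{16}.\qquad∎$$

### A.7 Proof of Proposition 2

A controller can simulate the users and place any colliding or silent ones on free channels. We may therefore assume that $N$ distinct channels are played in every round.

Put $m=\min(N,L)$ and $p=m/K\le1/2$. Each channel belongs to a *special* set $S$ independently with probability $p$. The other channels have mean $1/2$. The remaining parameters depend on the case.

| | $N\le K/2$ | $N>K/2$ |
|---|---|---|
| mean of a special channel | $\frac12+\eta$ | $\frac12-\eta$ |
| set $J_t$ of size $m$ | channels played in round $t$ | channels not played in round $t$ |
| $n_0$ | $\lceil240NT/K\rceil$ | $T$ |
| $\vartheta$ | $1.2$ | $1.2(1-p)/p$ |

Let $\eta=\min\{1/4,\,c_1\sqrt{\ln\vartheta/n_0}\}$ for a small constant $c_1$. In both cases the regret of round $t$ is
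$$\eta\big(\min(|S|,m)-|S\cap J_t|\big).$$
Since $\min(s,m)\ge m(1-(1-1/m)^s)$, we have
$$\mathbb E\min(|S|,m)\ge m\big(1-(1-1/K)^K\big)\ge0.63m.$$
It remains to bound $z=\mathbb E|S\cap J_t|$.

Let $\mathcal L_a(n)$ be the likelihood ratio, special against ordinary, of the first $n$ samples of channel $a$. The prior is a product. So when $a$ has been sampled $n$ times, the posterior odds that it is special are $\mathcal L_a(n)\,p/(1-p)$. Every channel in $S\cap J_t$ is of one of three kinds.

1. *$\mathcal L_a(n)>\vartheta$ for some $n\le n_0$.* For a special channel, the increments of $\ln\mathcal L_a$ have mean at most $4\eta^2$ and variance at most $7\eta^2$. Kolmogorov's inequality bounds the probability of this event by $28c_1^2/\ln\vartheta\le0.01$. These channels contribute at most $0.01m$.

2. *Channel $a$ has at most $n_0$ samples before round $t$, and its current ratio is at most $\vartheta$.* Its posterior odds are at most $1.2$. These channels contribute at most $1.2\,\mathbb E|J_t\setminus S|=1.2(m-z)$.

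3. *Channel $a$ has more than $n_0$ samples, and $\mathcal L_a(n_0)\le\vartheta$.* This is possible only if $N\le K/2$. At its $n_0$-th sample, its posterior odds were at most $2.4p$. At most $NT/n_0$ channels are sampled that often. These channels contribute at most $2.4pNT/n_0\le0.01m$.

Hence $z\le0.02m+1.2(m-z)$, so $z\le0.56m$. The average regret under the prior is at least $0.07\eta mT$, and some instance has at least this regret.

Substituting $\eta$ gives both bounds. In the second case we use $\ln\vartheta\ge\frac14\ln(K/L)$. ∎
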